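# Rate Gains from Imputation in Kernel Regression with Discrete Covariates and a Vanishing Response Rate

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study kernel regression on continuous and discrete covariates when responses are missing at random. Chen and Tang (2011) showed that imputation lowers the variance of the complete case estimator by a constant factor. We show that it can improve the rate of convergence when the response rate tends to zero. For bounded conditional mean and variance, we first give finite sample bias and variance formulas whose constants do not depend on the design, the bandwidths or the number of covariates. Over classes defined by bounds on these biases and variances, and under a logarithmic condition on the effective sample size, we then find the minimax risks with and without the incomplete cases. A corrected imputation estimator attains the former, and the latter can be larger by a power of the sample size. Finally, we consider a latent class model with many weakly informative binary covariates. Under explicit conditions on the signal and the response rate, imputation attains the minimax rate there, while the complete case kernel estimator is polynomially slower for every deterministic choice of bandwidths.

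Keywords: Discrete kernel smoothing; Imputation; Latent class model; Minimax risk; Missing at random.

## 1 Introduction

Kernel regression extends to categorical covariates through the discrete kernel of Aitchison and Aitken (1976), which borrows observations from neighboring cells. For a fixed number of covariates the method is well understood; see Hall (1981), Hall, Racine, and Li (2004) and Li and Racine (2007). Kernel smoothers behave quite differently when the dimension grows with the sample size, as Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) describe for complete data.

When responses are missing, one may delete the incomplete cases, or fill them in and smooth again. Cheng (1994), Chu and Cheng (1995) and Gonzalez-Manteiga and Perez-Gonzalez (2004) studied kernel imputation with continuous covariates. The work closest to ours is Chen and Tang (2011). Their Theorem 1 expands the bias and variance of both estimators for mixed covariates. It assumes a fixed number of covariates, a smooth design density and propensity bounded away from zero, and a vanishing amount of discrete smoothing. Imputation then reduces the variance by a constant factor at given bandwidths. Since it also changes the bias, this does not say whether a gain survives the choice of bandwidths. Indeed, Efromovich (2011) showed that complete cases suffice for sharp minimax estimation over Sobolev classes with a continuous predictor.

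In this paper we remove those restrictions and show that imputation can gain a power of the sample size. Theorem 1 gives the bias and variance of both estimators for an arbitrary design and propensity, with explicit remainders and absolute constants. It recovers the leading variances of Chen and Tang (2011) and corrects their second order coefficients for unbalanced cells. Theorems 2 and 3 show that the gain persists against all complete case procedures, over classes defined by the quantities in Theorem 1. Theorem 4 shows that it survives optimal tuning in a latent class model. The rate gains in Theorems 3 and 4 need a response rate that tends to zero.

Several ideas come from other areas. The complete case estimator is a self-normalized importance sampling estimator, and our second moment bounds for it are essentially those of Agapiou et al. (2017). Cardoso et al. (2022) and Deligiannidis et al. (2024) reduce the bias of such ratios by other methods. Our correction multiplies independent errors, in the spirit of Robins et al. (2008). Minimax gains from unlabeled data under assumptions linking the regression to the design are known from Singh, Nowak, and Zhu (2008) and Azizyan, Singh, and Wasserman (2013). Zhai et al. (2024) use unlabeled data to form powers of a kernel. Our contribution is the analysis of the two stage imputation estimator and the resulting rates.

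Section 2 sets up the kernel weights, and Section 3 defines the estimators for missing responses. Section 4 states the results. The assumptions and all proofs are in the Appendix.

## 2 Kernel Regression with Mixed Covariates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $n\ge3$. The covariate $X_i=(X_i^c,X_i^u)$ has $d_c$ continuous and $d_u$ unordered categorical components, the $j$th of which has $c_j$ levels. Let $F$ be the law of $X_i$, and put $m(x)=E(Y_i|X_i=x)$ and $\sigma^2(x)=var(Y_i|X_i=x)$.

For bandwidths $h>0$ and $\lambda_j\in[c_j^{-1},1]$, the weight that $x$ gives to $y$ is
$$k(x,y)=K_h(x^c-y^c)\prod_{j=1}^{d_u}\Big\{\lambda_jI(y^u_j=x^u_j)+\frac{1-\lambda_j}{c_j-1}I(y^u_j\ne x^u_j)\Big\},\tag{2.1}$$
where $K_h(z)=h^{-d_c}K(z/h)$. If all responses were available, one would use
$$\hat m(x)=\frac{\sum_i k(x,X_i)Y_i}{\sum_i k(x,X_i)}.\tag{2.2}$$
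In all estimators, a ratio with zero denominator is set to zero.

## 3 Estimation with Missing Responses

Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. We assume that
$$E(Y|X,\delta)=m(X),\qquad var(Y|X,\delta)=\sigma^2(X).\tag{3.1}$$
This holds if $Y$ is missing at random given $X$ (Rubin, 1976). It also holds in the model of Chen and Tang (2011), where $Y$ is missing at random given $(X,Z)$ and its first two moments given $(X,Z)$ do not depend on $Z$. Write $w(x)=P(\delta=1|X=x)$ and $G(dx)=w(x)F(dx)$.

The complete case and imputation estimators of that paper are
$$\hat m_c(x)=\frac{\sum_i k(x,X_i)\delta_iY_i}{\sum_i k(x,X_i)\delta_i},\qquad
\hat m_I(x)=\frac{\sum_i k(x,X_i)\{\delta_iY_i+(1-\delta_i)\hat m_c(X_i)\}}{\sum_i k(x,X_i)}.\tag{3.2}$$

Averaging the imputed values reduces their noise, but not the bias that $\hat m_c$ has as a ratio. We therefore also consider a corrected estimator. Let $J=\lceil\log_2n\rceil$. Choose disjoint index sets $I_t,I_t'$, $t=1,\dots,J$, both of size $l_t=\lfloor n/\{8(J+1-t)^2\}\rfloor$. The remaining set $I_0$ has at least $n/2$ elements. Starting from $\tilde m_0=0$, define
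$$\tilde m_t(y)=\tilde m_{t-1}(y)+\frac{\sum_{i\in I_t}k(y,X_i)\delta_i\{Y_i-\tilde m_{t-1}(y)\}}{\sum_{i\in I_t'}k(y,X_i)\delta_i}.\tag{3.3}$$
The corrected estimator $\tilde m_I(x)$ is the second ratio in (3.2), with sums over $I_0$ and with $\tilde m_J$ in place of $\hat m_c$, truncated to $[-M,M]$. Here $M$ is the bound in Condition C.1.

## 4 Main Results

### 4.1 Effects of Imputation under an Arbitrary Design

The normalized weights associated with $\hat m$, $\hat m_c$ and $\hat m_I$ are
$$a_x(z)=\frac{k(x,z)}{\int k(x,\cdot)dF},\qquad q_x(z)=\frac{k(x,z)}{\int k(x,\cdot)dG},\qquad r_x(z)=a_x(z)+\int q_y(z)\,\nu_x(dy),$$
where $\nu_x(dy)=a_x(y)\{1-w(y)\}F(dy)$. The measures $a_xF$, $q_xG$ and $r_xG$ are probability measures. Define
$$\mu_0(x)=\int a_xm\,dF,\qquad \mu_c(x)=\int q_xm\,dG,\qquad \mu_I(x)=\int r_xm\,dG,$$
$$v_0(x)=\frac1n\int a_x^2dF,\qquad v_c(x)=\frac1n\int q_x^2dG,\qquad v_I(x)=\frac1n\int r_x^2dG.$$
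Each $v$ is the reciprocal of an effective sample size and is at least $1/n$.

We now fix $x$ and omit it where convenient. The variance due to the responses is described by
$$V_c=n^{-1}\int q_x^2\sigma^2dG,\qquad V_I=n^{-1}\int r_x^2\sigma^2dG.$$
The variance due to the random design is described by $D_c=n^{-1}\int q_x^2\{m-\mu_c(x)\}^2dG$ and $D_I=n^{-1}E\phi^2$, where
$$\phi=a_x(X)\{\delta m(X)+(1-\delta)\mu_c(X)-\mu_I(x)\}+\delta\int q_y(X)\{m(X)-\mu_c(y)\}\nu_x(dy).$$

Let $\mathcal S$ be a set that contains $x$ and has probability one under $a_xF$. Suppose that $\int k(y,\cdot)dG>0$ for $y\in\mathcal S$, and put
$$\bar v=\sup_{y\in\mathcal S}v_c(y),\qquad \epsilon=\frac1n\max\Big\{\int a_x^4dF,\ \sup_{y\in\mathcal S}\int q_y^4dG\Big\}^{1/3}.$$
Finally, draw $X'$ from $a_xF$, then $X''$ from $q_{X'}G$, and set $\omega=\|m(X')-m(x)\|_3+\|m(X'')-m(x)\|_3$.

**Theorem 1** *Under C.1 there is an absolute constant $C$ such that the following hold.*

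*(i) The means satisfy*
$$|E\hat m_c(x)-\mu_c|\le CMv_c,\qquad |E\hat m_I(x)-\mu_I|\le CM(v_0+\bar v).$$

*(ii) The variances satisfy*
$$|var\{\hat m_c(x)\}-V_c-D_c|\le CM^2\epsilon^2,\qquad |var\{\hat m_I(x)\}-V_I-D_I|\le CM^2\epsilon^2.$$
*Moreover, $\max(v_0,\bar v)\le\epsilon$ and $D_I\le C\epsilon\omega^2$.*

*(iii) The mean squared deviations satisfy*
$$E\{\hat m_c(x)-\mu_c\}^2\le CM^2v_c,\qquad E\{\hat m_I(x)-\mu_I\}^2\le CM^2(v_0+v_I+\bar v^2).$$

To compare with the classical setting, let $f$ be the density of $X$, $\tilde w=wf$ and $\Lambda=\sum_j(1-\lambda_j)$. Write $R(K)=\int K^2$, $R_2(K)=\int K(K*K)$ and $R_3(K)=\int(K*K)^2$. For $\varphi=f$ or $\tilde w$, let
$$\Lambda_\varphi=\sum_{j=1}^{d_u}\frac{1-\lambda_j}{c_j-1}\sum_{u}\frac{\varphi(x^c,u)}{\varphi(x)},$$
where the inner sum is over the cells that differ from $x^u$ in component $j$ only.

**Corollary 1** *Under C.1–C.3, with all functions evaluated at $x$ and up to errors $O\{h^2+\Lambda^2+(nh^{d_c})^{-1}\}$,*
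$$nh^{d_c}var\{\hat m_c(x)\}=\frac{\sigma^2}{\tilde w}(1-2\Lambda_{\tilde w})R(K),$$
$$nh^{d_c}var\{\hat m_I(x)\}=\frac{\sigma^2}{\tilde w}(1-2\Lambda_f)\big\{w^2R(K)+2w(1-w)(1-\Lambda_{\tilde w})R_2(K)+(1-w)^2(1-2\Lambda_{\tilde w})R_3(K)\big\}.$$

Remark 1. The leading terms are those of Chen and Tang (2011). Their discrete smoothing terms result from replacing $\Lambda_f$ and $\Lambda_{\tilde w}$ by $\Lambda$, which is correct when neighboring cells have equal values of $f$ and of $\tilde w$. In general the ratios must be kept. For instance, two cells with $n_0$ and $n_1$ responses of unit variance give the variance
$$\frac{\lambda^2n_0+(1-\lambda)^2n_1}{\{\lambda n_0+(1-\lambda)n_1\}^2}=\frac1{n_0}\Big\{1-2(1-\lambda)\frac{n_1}{n_0}\Big\}+O\{(1-\lambda)^2\}.$$

Remark 2. Suppose that $w\equiv p$, that $\sigma$ is constant, and that $X^c$ has a constant density within $2h$ of $x^c$ in each coordinate. Let $X^u$ be uniform and independent of $X^c$, and assume C.2. The $j$th discrete kernel is a matrix with eigenvalues $1$ and $\rho_j=(c_j\lambda_j-1)/(c_j-1)$, the latter repeated $c_j-1$ times. With $N_l=\prod_j\{1+(c_j-1)\rho_j^l\}$, it follows that
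$$\frac{V_I}{V_c}=p^2+2p(1-p)\frac{R_2(K)N_3}{R(K)N_2}+(1-p)^2\frac{R_3(K)N_4}{R(K)N_2}.$$
For binary covariates with a common fixed $\rho\in(0,1)$, this tends to $p^2$ as $d_u\to\infty$. The corresponding ratio for $\hat m$, which uses all responses, is $p$.

The limit $p^2$ cannot be improved. In any design, $r_x\ge a_x=\pi q_x$, where $\pi=\int a_xdG$ is the local response rate. Hence $V_I\ge\pi^2V_c$, and an unbounded reduction requires $\pi\to0$.

### 4.2 Minimax Value of the Incomplete Cases

The term $\bar v^2$ in Theorem 1(iii) reflects the ratio bias of the imputed values. The correction (3.3) removes it.

**Theorem 2** *There are absolute constants $c_*,C>0$ such that, under C.1 and $\bar v\le c_*/\log^3n$,*
$$E\{\tilde m_I(x)-\mu_I\}^2\le CM^2(v_0+v_I).$$

Fix the weights (2.1) and numbers $b,p\in(0,1]$ and $N\ge N'$. Let $\mathcal P$ consist of all models satisfying C.1 with $M=1$ for which, at $y=x$ and at $F$-almost every $y$, we have $\int k(y,\cdot)dG>0$ and
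$$|\mu_0(y)-m(y)|\le b,\qquad |\mu_c(y)-m(y)|\le b,$$
$$v_0(y)\le\frac Nn,\qquad v_c(y)\le\frac N{np},\qquad v_I(y)\le\frac{p^2N+N'}{np}.$$
Thus $b$ bounds the smoothing bias and $p$ plays the role of the response rate. The numbers $N$ and $N'$ are effective numbers of cells after smoothing once and twice. The design and the propensity are unknown.

Consider the minimax mean squared error for $m(x)$ over $\mathcal P$, taken over all measurable estimators. Denote it by $\mathcal R_{full}$ if all $(X_i,\delta_i,Y_i)$ are available, by $\mathcal R_{obs}$ if the data are $(X_i,\delta_i,\delta_iY_i)$, and by $\mathcal R_{cc}$ if the covariates of the incomplete cases are deleted as well.

**Theorem 3** *Assume C.2 and $d_c\ge1$. There is a constant $C_K$ such that, whenever $C_K\le N'\le N\le c_*np/\log^3n$,*
$$\mathcal R_{full}\asymp b^2+\frac Nn,\qquad \mathcal R_{obs}\asymp b^2+\frac Nn+\frac{N'}{np},\qquad \mathcal R_{cc}\asymp b^2+\frac N{np}.$$
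*All constants depend only on $K$ and $d_c$. The three rates are attained by $\hat m$, $\tilde m_I$ and $\hat m_c$ respectively. The estimator $\hat m_I$ also attains the second rate whenever $\{N/(np)\}^2=O(\mathcal R_{obs})$.*

Remark 3. Deletion multiplies $N$ by $1/p$, whereas imputation needs to multiply only $N'$ by $1/p$. For example, take $b=p=n^{-1/3}$, $N=n^{1/3}$ and $N'=C_K$. Then $\hat m_I$ has the full data rate $n^{-2/3}$, while no complete case procedure improves on $n^{-1/3}$. In the setting of Corollary 1, $N'$ and $N$ have the same order and there is no rate gain, in line with Efromovich (2011).

The class $\mathcal P$ links $m$ to the design through its bias bounds. The theorem makes no claim for smoothness classes defined without reference to the design.

### 4.3 Optimal Smoothing with Many Discrete Covariates

The lower bounds in Theorem 3 use designs that are very uneven in the continuous covariate. We now show that a rate gain also arises from the discrete covariates alone, with all bandwidths optimized.

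Let $\Theta=\pm1$ be an unobserved class, each value having probability $1/2$. Given $\Theta$, let $X^u_1,\dots,X^u_{d_u}\in\{-1,1\}$ be independent with mean $\tau\Theta$, where $\tau>0$. The kernel estimators do not use this coding of the levels. Let $X^c$ be uniform on $[-1,1]^{d_c}$, with $d_c\ge1$ fixed, and let
$$Y=g(X^c,\Theta)+\varepsilon,\qquad \varepsilon\sim N(0,1),\qquad P(\delta=1)=p.$$
Here $X^c$, $\varepsilon$, $\delta$ and $(\Theta,X^u)$ are independent. The functions $g(\cdot,\pm1)$ are twice continuously differentiable, and all their partial derivatives of orders $0,1,2$ are bounded by one. Hence C.1 holds with $M=2$.

Write $n_c=np$. We assume that, for fixed $\kappa,s>0$,
$$p=n_c^{-\kappa},\qquad d_u\tau^4/\log n_c\to s,\qquad \tau^2\log n_c=O(1).\tag{4.1}$$
One example is $\tau^2=1/\log n_c$ and $d_u\sim s\log^3n_c$.

The risk of an estimator $\check m$ is $\sup_gE\{\check m(0,U)-m(0,U)\}^2$, where $U$ is an independent copy of $X^u$. For a kernel estimator, let $\mathcal R^*$ be the infimum of this risk over all deterministic $h\in(0,1/2]$ and $(\lambda_1,\dots,\lambda_{d_u})\in[1/2,1]^{d_u}$.

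Put $\alpha=4/(4+d_c)$ and $\kappa_0=\alpha^2/(16s)$. For $\beta\ge0$, let $\gamma(\beta)$ be the positive root of
$$\frac\gamma\alpha+\frac{\gamma^2}{16s}=1+\beta.\tag{4.2}$$
It is strictly increasing, and $\gamma(0)<\gamma(\kappa_0)=\alpha$.

**Theorem 4** *In this model, assume C.2, (4.1) and $s>\alpha/16$.*

*(i) $\mathcal R^*(\hat m_c)=n_c^{-\gamma(0)+o(1)}$. If $\kappa\le\kappa_0$, then also $\mathcal R^*(\hat m)=n_c^{-\gamma(\kappa)+o(1)}$.*

*(ii) Every estimator based on the observed data has risk at least a constant times $n_c^{-\alpha}$. If $\kappa>\kappa_0$, then $\mathcal R^*(\tilde m_I)\asymp n_c^{-\alpha}$.*

*(iii) Suppose that $s>3\alpha/8$. Then $\mathcal R^*(\hat m_I)\asymp n_c^{-\alpha}$ if $\kappa>\kappa_0/2$, and $\mathcal R^*(\hat m_I)\le n_c^{-\gamma(2\kappa)+o(1)}$ if $\kappa\le\kappa_0/2$.*

Remark 4. The rate $n_c^{-\alpha}$ is the usual rate for $d_c$ continuous covariates and no discrete ones. For $d_c=1$, $s=1/16$ and $\kappa=1$, the best complete case kernel estimator has exponent about $0.554$, and $\tilde m_I$ has exponent $0.8$.

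If $s>3\alpha/8$, the uncorrected $\hat m_I$ is polynomially better than $\hat m_c$ for every $\kappa>0$. If in addition $\kappa<\kappa_0$, it is polynomially better than the best tuned $\hat m$, which knows all the missing responses. These comparisons are among kernel estimators. They do not exclude complete case methods that fit the latent classes directly.

## Appendix: Technical Details

### Technical Assumptions

C.1 The triples $(X_i,\delta_i,Y_i)$ are independent and identically distributed and satisfy (3.1), with $|m|\le M$ and $\sigma\le M$. The weight $k$ is bounded, measurable and nonnegative.

C.2 $K(z)=\prod_jK_1(z_j)$, where $K_1$ is a bounded symmetric density. It vanishes outside $(-1,1)$ and is bounded away from zero on compact subintervals of $(-1,1)$.

C.3 The model is fixed. In every cell, $f$, $\tilde w$, $m$ and $\sigma^2$ are twice continuously differentiable near $x^c$, and $\tilde w$ is positive there. Also $h\to0$, $\Lambda\to0$ and $nh^{d_c}\to\infty$.

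We use three standard facts. First, if $\bar\xi$ is the average of $l$ independent copies of $\xi\ge0$ with $E\xi=1$, then
$$P(\bar\xi<1/2)\le\exp\{-l/(8E\xi^2)\}.\tag{A.1}$$
This follows from Chernoff's bound and $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

Second, a function $Z$ of independent observations satisfies $var(Z)\le\sum_jE(Z-Z_j)^2$ whenever $Z_j$ does not depend on observation $j$. This is the Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1).

Third, suppose two laws for the sample have Kullback–Leibler divergence at most $C$ and targets that differ by $2\eta$. Then every estimator has mean squared error at least $\eta^2e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2).

### Proof of Theorem 1

Given all $(X_i,\delta_i)$, both estimators are linear in the responses. Their first two moments are therefore unchanged if $Y$ is replaced by $m(X)\pm\sigma(X)$ with an independent fair sign. After rescaling we may assume that $M=1/2$ and $|Y|\le1$. Both estimators then lie in $[-1,1]$. Write $a=a_x$, $r=r_x$ and $\nu=\nu_x$, and let $|\nu|\le1$ be the mass of $\nu$.

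*Step 1: the complete case estimator.* For $y\in\mathcal S$, let $e(y)=\hat m_c(y)-\mu_c(y)$ and
$$T_y=\frac1n\sum_i\delta_iq_y(X_i)\{Y_i-\mu_c(y)\},\qquad \Delta_y=1-\frac1n\sum_i\delta_iq_y(X_i).$$
Both are centered. Even when the denominator of $\hat m_c(y)$ vanishes,
$$e(y)=T_y+e(y)\Delta_y.\tag{A.2}$$
Since $|e|\le2$, $ET_y^2\le4v_c(y)$ and $E\Delta_y^2\le v_c(y)$, we obtain
$$Ee(y)^2\le16v_c(y),\qquad |Ee(y)|=|E\{e(y)\Delta_y\}|\le4v_c(y).\tag{A.3}$$
This proves (i) and (iii) for $\hat m_c$. Let $e'$ denote the same error computed from $n-1$ observations. It satisfies (A.3) with the constants doubled.

*Step 2: a decomposition for $\hat m_I$.* Let $e_I=\hat m_I(x)-\mu_I$ and $\Delta=1-n^{-1}\sum_ia(X_i)$. Put
$$A=\frac1n\sum_ia(X_i)\{\delta_iY_i+(1-\delta_i)\mu_c(X_i)-\mu_I\},\qquad B_0=\frac1n\sum_i(1-\delta_i)a(X_i)e(X_i).$$
Then $EA=0$ and $e_I=A+B_0+e_I\Delta$.

Let $\mathcal F$ be generated by the $\delta_i$ and the complete cases. Given $\mathcal F$, the function $e$ is fixed and the remaining covariates are independent with the law of $X$ given $\delta=0$. Hence $E(B_0|\mathcal F)=\int e\,d\nu+H\bar e$, where
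$$\bar e=\frac1{|\nu|}\int e\,d\nu,\qquad H=\frac1n\sum_i\big[E\{(1-\delta_i)a(X_i)|\delta_i\}-|\nu|\big].$$
If $\nu=0$, set $\bar e=0$. With $B=B_0-E(B_0|\mathcal F)$,
$$e_I=A+\int e\,d\nu+H\bar e+B+e_I\Delta.\tag{A.4}$$
An incomplete case does not enter $e$, so conditional independence gives
$$EB^2\le\frac1n\int a(y)Ee'(y)^2\,\nu(dy)\le Cv_0\min(1,\bar v).\tag{A.5}$$
The second moments of $A$, $H$ and $\Delta$ are at most $Cv_0$. Thus (A.3)–(A.5) give $Ee_I^2\le C(v_0+\bar v)$. Taking expectations in (A.4) and applying the Cauchy–Schwarz inequality proves (i).

*Step 3: proof of (iii).* All terms on the right of (A.4) except $\int e\,d\nu$ have second moment at most $Cv_0$. The mean of $\int e\,d\nu$ is at most $4\bar v$ in absolute value.

Let $W_j(y)$ be the weight of $Y_j$ in $\hat m_c(y)$. Deleting observation $j$ changes $\hat m_c(y)$ by at most $2W_j(y)$. Also $\sum_jW_j(y)\le1$ and
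$$W_j(y)\le2\delta_jq_y(X_j)/n+W_j(y)I(\Delta_y>1/2).$$
The Efron–Stein inequality and (A.1) now yield
$$var\Big(\int e\,d\nu\Big)\le4E\sum_j\Big(\int W_j\,d\nu\Big)^2\le32v_I+8E\big[\nu\{y:\Delta_y>1/2\}^2\big]\le32v_I+8e^{-1/(8\bar v)}.$$
The last term is at most $C\bar v^2$, which proves (iii).

*Step 4: the variance formulas.* Lyapunov's inequality under $aF$ and $q_yG$ shows that $\int a^ldF$ and $\int q_y^ldG$ are at most $(n\epsilon)^{l-1}$ for $l=2,3,4$. In particular $\max(v_0,\bar v)\le\epsilon$.

Call an average of $n$ independent copies of $\xi$ regular if $E\xi=0$ and $E|\xi|^l\le C(n\epsilon)^{l-1}$ for these $l$. By the Jensen and Minkowski inequalities, $T_y$, $\Delta_y$, $\Delta$, $H$ and
$$T=A+\int T_y\,\nu(dy)$$
are regular. The summand of $T$ is $\delta r(X)\{Y-m(X)\}+\phi$. So (3.1) gives $ET^2=V_I+D_I$, and likewise $ET_x^2=V_c+D_c$. Both are at most $C\epsilon$, so the variance formulas are trivial if $\epsilon>1$. Assume that $\epsilon\le1$.

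Regular averages satisfy $\|S\|_4\le C\epsilon^{1/2}$ and $|E(S_1S_2S_3)|\le C\epsilon^2$. By (A.2), $\|e(y)\|_4\le C\epsilon^{1/2}$. Using (A.2) again with Hölder's inequality, we get
$$|E\{S_1S_2e(y)\}|\le C\epsilon^2\quad\text{for regular }S_1,S_2.\tag{A.6}$$
Squaring (A.2) therefore gives $Ee(x)^2=ET_x^2+O(\epsilon^2)$. With (i), this proves the formula for $\hat m_c$.

Next, write (A.4) as
$$e_I=T+R_n+e_I\Delta,\qquad R_n=\int e(y)\Delta_y\,\nu(dy)+H\bar e+B.$$
The fourth moment bounds and (A.5) give $\|R_n\|_2\le C\epsilon$. By (A.6), the first two terms of $R_n$ contribute $O(\epsilon^2)$ to $E(TR_n)$.

For the third term, note that the summand of $T$ at an incomplete case is $\psi(X)=a(X)\{\mu_c(X)-\mu_I\}$. Conditioning on $\mathcal F$ gives
$$E(TB)=\frac1n\int\big[\psi(y)-E\{\psi(X)|\delta=0\}\big]\,Ee'(y)\,\nu(dy).$$
By the Cauchy–Schwarz inequality this is $O(v_0\bar v)$. Hence $E(TR_n)=O(\epsilon^2)$.

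Considering $|\Delta|\le1/2$ and $|\Delta|>1/2$ separately shows that
$$|e_I\Delta|\le2|T\Delta|+|R_n|+4\Delta^2.$$
Thus $\|e_I-T\|_2\le C\epsilon$, and
$$E(Te_I\Delta)=E(T^2\Delta)+E\{T\Delta(e_I-T)\}=O(\epsilon^2).$$
It follows that $Ee_I^2=ET^2+O(\epsilon^2)$. With (i), this proves the formula for $\hat m_I$.

*Step 5: the bound on $D_I$.* We have $\|\mu_c(X')-m(x)\|_3\le\omega$ and $|\mu_I-m(x)|\le\omega$. For any function $\varphi$, Hölder's inequality gives
$$n^{-1}\int a^2\varphi^2dF\le\epsilon\|\varphi(X')\|_3^2.$$
So the first term of $\phi$ contributes at most $C\epsilon\omega^2$. By the Cauchy–Schwarz and Hölder inequalities, the second contributes at most a constant times
$$\frac1n\iint q_y(z)^2\{m(z)-\mu_c(y)\}^2G(dz)\nu(dy)\le\epsilon\|m(X'')-\mu_c(X')\|_3^2\le C\epsilon\omega^2.\qquad\square$$

### Proof of Corollary 1

Let $\mathcal S=\{y:\|y^c-x^c\|_\infty\le h\}$. Then $\epsilon=O\{(nh^{d_c})^{-1}\}$.

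Divide $k$ by $\prod_j\lambda_j$. The discrete weight becomes $1$ within a cell, $(1-\lambda_j)/(c_j-1)+O(\Lambda^2)$ between cells differing only in component $j$, and $O(\Lambda^2)$ otherwise. For $y\in\mathcal S$ in the cell of $x$, it follows that
$$\int k(y,\cdot)dG=\tilde w(y)(1+\Lambda_{\tilde w})+O(h^2+\Lambda^2).$$
The same holds for $F$, with $f$ in place of $\tilde w$.

For $z=(x^c+ht,x^u)$, we get $h^{d_c}q_x(z)=K(t)(1-\Lambda_{\tilde w})/\tilde w+O(h^2+\Lambda^2)$ and
$$h^{d_c}r_x(z)=\frac{1-\Lambda_f}{\tilde w}\big\{wK(t)+(1-w)(1-\Lambda_{\tilde w})(K*K)(t)\big\}+h\,\varphi(t)+O(h^2+\Lambda^2).$$
Here $\varphi(t)$ is a fixed linear function of $\int z'K(z')K(t-z')dz'$, and so is odd. Intermediate points $y$ in other cells contribute only $O(\Lambda^2)$.

For $z$ in another cell, both weights are $O(\Lambda h^{-d_c})$. Both vanish if $\|z^c-x^c\|_\infty>2h$. Square the weights and integrate against $\sigma^2dG$. The terms of order $h$ are odd and vanish, leaving the stated expressions for $nh^{d_c}V_c$ and $nh^{d_c}V_I$.

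Every term in $\phi$ contains either a change of cell or a difference of means of order $h+\Lambda$. Hence $\phi=O\{(h+\Lambda)h^{-d_c}\}$, and it vanishes outside an event of probability $O(h^{d_c})$. Thus $nh^{d_c}D_I=O(h^2+\Lambda^2)$. The same argument applies to $D_c$, and Theorem 1(ii) completes the proof. $\square$

### Proof of Theorem 2

Take $M=1$. Since $\bar v\ge1/n$, a small enough $c_*$ ensures that
$$l_t\ge\frac n{16(J+1-t)^2},\qquad u_t:=\frac{n\bar v}{l_t}\le\frac{Cc_*}{\log n}\le\frac1{32\log n}.$$
In (3.3), replace $k(y,\cdot)$ by $q_y/l_t$ in both sums. The denominator becomes $S_t(y)=l_t^{-1}\sum_{I'_t}\delta_iq_y(X_i)$. Let $m_t^*$ follow the same recursion with $S_t^*=\max(S_t,1/2)$ as denominator.

By (A.1), $P\{S_t(y)<1/2\}\le n^{-4}$ for $y\in\mathcal S$. So outside an event of probability $1/n$, we have $\tilde m_J(X_i)=m_J^*(X_i)$ for all $i\in I_0$ with $a_x(X_i)>0$.

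Let $e_t=m_t^*-\mu_c$, and condition on $I_t'$ and all earlier blocks. The conditional mean of $e_t(y)$ is $e_{t-1}(y)\{1-1/S_t^*(y)\}$. The conditional covariance of $e_t(y)$ and $e_t(y')$ is bounded in absolute value by
$$\frac C{l_t}\{1+|e_{t-1}(y)|\}\{1+|e_{t-1}(y')|\}\Big(1+\int q_yq_{y'}dG\Big).\tag{A.7}$$
Moreover, $S_t^*$ is independent of $e_{t-1}$, and $E\{1-1/S_t^*(y)\}^2\le4u_t\le1/2$.

Taking $y=y'$ gives $Ee_t(y)^2\le Cu_t\{1+Ee_{t-1}(y)^2\}$. Since $|e_0|\le1$, induction gives $Ee_t(y)^2\le1$ when $c_*$ is small.

Now let $\Gamma_t=\iint|E\{e_t(y)e_t(y')\}|\,\nu_x(dy)\nu_x(dy')$. The double integral of $\int q_yq_{y'}dG$ is at most $nv_I$, and $nv_I\ge1$. The conditional mean formula and (A.7) therefore give
$$\Gamma_t\le\Gamma_{t-1}/2+C(J+1-t)^2v_I.$$
Consequently $E(\int e_Jd\nu_x)^2\le\Gamma_J\le2^{-J}+Cv_I\le Cv_I$.

By Chebyshev's inequality, the average of $a_x(X_i)$ over $I_0$ is at least $1/2$ outside an event of probability $8v_0$. Outside the two exceptional events, $|\tilde m_I(x)-\mu_I|\le2|Z|$, where
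$$Z=\frac1{|I_0|}\sum_{i\in I_0}a_x(X_i)\{\delta_iY_i+(1-\delta_i)m_J^*(X_i)-\mu_I\}.$$
Given the other blocks, $Z$ has mean $\int e_Jd\nu_x$. Its conditional variance has expectation at most $Cv_0$. On the exceptional events the error is at most $2$, by truncation. Since $1/n\le v_0$, the theorem follows. $\square$

### Proof of Theorem 3

*Upper bounds.* Since $\mu_I(x)=\mu_0(x)+\int(\mu_c-m)d\nu_x$, we have $|\mu_I(x)-m(x)|\le2b$ on $\mathcal P$. Also $v_I\le N/n+N'/(np)$. All upper bounds now follow from Theorems 1(iii) and 2. For $\hat m$, apply the complete case bound with $w\equiv1$.

*The designs.* For the lower bounds, take $w\equiv p$ and standard normal errors, and put all mass in the cell $x^u$. Rescale so that $x^c=0$ and $h=1$. Let $Q_j$, $j=-2,\dots,2$, be cubes centered at $(0.6j,0,\dots,0)$. They have side $0.1$, except that $Q_0$ may be smaller.

Between points of $Q_i$ and $Q_j$, the weight $k$ vanishes if $|i-j|\ge2$. Otherwise it lies in an interval $[k_-,C_1k_-]$, where $k_->0$ and $C_1\ge1$ depends only on $K$. Set $C_K=10C_1$.

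For $|\eta|\le1/2$ and small $\zeta>0$, let $F_\eta$ be uniform on each cube, with masses
$$F_\eta(Q_0)=\zeta,\qquad F_\eta(Q_{\pm1})=(1\pm\eta)C_1/N,\qquad F_\eta(Q_{\pm2})=(1-\zeta)/2-C_1/N\ge1/4.$$
Then $a_y\le N/2$ for $y\in Q_0$, and $a_y\le4C_1\le N/2$ for $y$ in the other cubes. For small $\zeta$, the two step density $a_y^{(2)}(z)=\int a_y(y')a_{y'}(z)F_\eta(dy')$ satisfies
$$a_y^{(2)}\le4C_1+\zeta N^2/4\le N'/2.$$
Whenever $w\equiv p$, we have $\mu_c=\mu_0$, $q_y=a_y/p$ and $r_y=a_y+(1-p)a_y^{(2)}/p$. In particular,
$$v_I(y)\le\frac2{np}\Big\{p^2\int a_y^2dF+\int(a_y^{(2)})^2dF\Big\}.\tag{A.8}$$
So $F_\eta$ satisfies the three variance constraints of $\mathcal P$. We also take $\zeta\le1/n$.

*The term $b^2$.* Use $F_0$ and $m=\pm bI_{Q_0}$. Both models belong to $\mathcal P$. The full samples have divergence at most $2n\zeta\le2$. This gives a lower bound of order $b^2$ in all three experiments.

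*The terms $N/n$ and $N/(np)$.* Under $F_\eta$, let $m=\eta$ on $Q_0$ and $m=\pm1$ on $Q_{\pm1}\cup Q_{\pm2}$. Outside $Q_0$, the bias is at most $8C_1\zeta$.

For $y\in Q_0$, let $\bar k_\pm(y)$ be the average of $k(y,\cdot)$ over $Q_{\pm1}$. Then
$$|\mu_0(y)-\eta|=\frac{(C_1/N)(1-\eta^2)|\bar k_+(y)-\bar k_-(y)|}{\int k(y,\cdot)dF_\eta}\le\frac{|\bar k_+(y)-\bar k_-(y)|}{2k_-}.$$
The right side is continuous in $y$, and it vanishes at $y=x$ by symmetry. The model therefore belongs to $\mathcal P$ once $\zeta$ and $Q_0$ are small enough.

The divergence between the models for $\eta$ and $-\eta$ is at most $Cn\eta^2/N$ for the full sample. For the complete cases it is at most $Cnp\eta^2/N$. Choose $\eta^2=N/(4n)$ and $\eta^2=N/(4np)$ respectively. This gives the lower bounds for $\mathcal R_{full}$ and $\mathcal R_{cc}$. The first also applies to $\mathcal R_{obs}$.

*The term $N'/(np)$.* Put mass $C_1/N'$ on $Q_0$ and the rest on $Q_2$. Take $m=\pm\eta I_{Q_0}$ with $\eta^2=N'/(np)$. The biases vanish, $a_y\le N'$ and $r_y\le N'/p$, so both models belong to $\mathcal P$. The observed samples have divergence $2C_1$. This completes the lower bound for $\mathcal R_{obs}$. $\square$

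### Proof of Theorem 4

*Step 1: moments of the weights.* Put $\rho_j=2\lambda_j-1$. The discrete weight is proportional to $\prod_j(1+\rho_ju_jv_j)$. Define $t$ by
$$\sum_j\log(1+\rho_j^2)=t\log n_c.$$
Note that $\sum_j\rho_j^2\le2t\log n_c$.

Let $F_\theta$ be the law of $X^u$ given $\Theta=\theta$, with expectation $E_\theta$. The mean weight from $u$ under $F_\theta$ is $Z_\theta(u)=\prod_j(1+\theta\tau\rho_ju_j)$. Put $\pi_\theta=Z_\theta/(Z_++Z_-)$. The $l$th moment of the normalized discrete weight is
$$\mathcal M_l(u)=\frac12\sum_\theta\{2\pi_\theta(u)\}^l\prod_jE_\theta(1+\xi_j)^l,\qquad \xi_j=\frac{\rho_ju_j(X_j^u-\theta\tau)}{1+\theta\tau\rho_ju_j}.$$
Since $E_\theta\xi_j=0$, the factors for $l=2,3,4$ equal $1+\rho_j^2$, $1+3\rho_j^2$ and $1+6\rho_j^2+\rho_j^4$, each up to $O(\tau\rho_j^2)$. Hence, uniformly in $u$ and in bandwidths with bounded $t$,
$$\mathcal M_2=n_c^{t+o(1)},\qquad \mathcal M_3\le n_c^{3t+o(1)},\qquad \mathcal M_4\le n_c^{6t+o(1)}.\tag{A.9}$$

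We treat $\hat m_c$ and $\hat m$ together as complete case estimators with $n_c^{1+\beta}$ expected responses, where $\beta=0$ and $\beta=\kappa$ respectively. Take $\mathcal S=[-h,h]^{d_c}\times\{-1,1\}^{d_u}$. For $y\in\mathcal S$,
$$n^{1-l}\int q_y^ldG\asymp(n_c^{1+\beta}h^{d_c})^{1-l}\mathcal M_l(y^u).\tag{A.10}$$

Let $\chi(v)=P(\Theta=-1|X^u=v)$. Then $\chi(v)\le\{F_-(v)/F_+(v)\}^{1/2}=\exp\{-\operatorname{artanh}(\tau)\sum_jv_j\}$. Suppose that $V$ has independent $\pm1$ coordinates whose means are $\tau\{1+o(1)\}$ uniformly. Hoeffding's lemma gives, for $c>0$,
$$E\exp\Big(-c\sum_jV_j\Big)\le\exp[-cd_u\tau\{1+o(1)\}+c^2d_u/2].\tag{A.11}$$
Since $d_u\tau^2/\log n_c\to\infty$, it follows that $E\chi(V)$ is smaller than every negative power of $n_c$.

*Step 2: the lower bound in (i).* Put $\gamma=\gamma(\beta)$ and $t_*=\gamma^2/(16s)$. Since $\gamma\le\alpha<16s$, we have $t_*<\gamma$. Define $t_0$ by $n_c^{1+\beta}h^{d_c}=n_c^{\gamma+t_0}$. By (4.2), $t_0<t_*$ exactly when $h<n_c^{-\gamma/4}$. We consider three cases.

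(a) Suppose that $h\ge n_c^{-\gamma/4}$. If the denominator vanishes with probability at least $1/2$, then $g\equiv1$ gives risk at least $1/2$.

Otherwise take $g(z,\theta)=z_1^2/2$, so that $m(0,U)=0$. Condition on $U$, the $\delta_i$, the $X_i^u$ and the set of indices with $X_i^c\in(-h,h)^{d_c}$. These $X_i^c$ are independent and uniform on that cube. Bounding $K$ by its maximum in the denominator shows that the conditional mean of the estimator is at least $ch^2$ whenever the denominator is positive. The risk is therefore at least $c'n_c^{-\gamma}$.

(b) Suppose that $t_0<t_*$ and $t>t_0$. Take $g\equiv1$. The mean squared error is $E\Pi$, where $\Pi=\sum_iW_i^2$ is the sum of squared weights, with $\Pi=1$ if the denominator vanishes.

If $t_0\le0$, the expected number of responses in the window is at most $n_c^\gamma$. The Cauchy–Schwarz and Jensen inequalities then give $E\Pi\ge1/(1+n_c^\gamma)$.

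Let $t_0>0$. We may assume that all $\rho_j<1$. Indeed, if values equal to one are approached from below, the upper limit of $\Pi$ is at most its value at the limit, and $\Pi\le1$.

Raise the positive kernel weights $k_i$ to a power $\zeta\in(0,1]$. With $\varphi(\zeta)=\log\sum_ik_i^\zeta$, the new sum of squared weights is $\exp\{\varphi(2\zeta)-2\varphi(\zeta)\}$. This is nondecreasing in $\zeta$, because $\varphi$ is convex.

The operation replaces $\rho_j$ by $\tanh(\zeta\operatorname{artanh}\rho_j)$ and $K$ by $K^\zeta$, for which (A.10) holds uniformly in $\zeta$. We may thus reduce to $t=t_0$. Given $U=u$, apply Jensen's inequality to the other $n-1$ terms in each denominator. With $q=q_{(0,u)}$, this gives
$$E(\Pi|U=u)\ge n\int\frac{q^2}{(q+n)^2}dG\ge\frac1n\int q^2dG-\frac2{n^2}\int q^3dG\ge n_c^{-\gamma+o(1)}-n_c^{t_0-2\gamma+o(1)}.$$
As $t_0<t_*<\gamma$, this is $n_c^{-\gamma+o(1)}$.

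(c) Suppose that $t\le t_0<t_*$. Then $v_c\le n_c^{-\gamma+o(1)}$. Take $g(z,\theta)=\theta$, so that $m(0,u)=1-2\chi(u)$ and $\mu_c(0,u)=1-2\pi_-(u)$. By Theorem 1(i), the bias at $(0,u)$ is $2\chi(u)-2\pi_-(u)+O(v_c)$.

Now
$$E_+\frac{Z_-}{Z_+}=\prod_j\frac{1+\tau^2\rho_j^2-2\tau^2\rho_j}{1-\tau^2\rho_j^2}\le1,\qquad E_+\log\frac{Z_-}{Z_+}=-2\tau\sum_j\operatorname{artanh}(\tau\rho_j).$$
Also $\log\pi_-\ge\log(Z_-/Z_+)-Z_-/Z_+$. The inequality $\rho\le\{\log(1+\rho^2)\}^{1/2}+\rho^2$ gives
$$\tau^2\sum_j\rho_j\le(d_u\tau^4t\log n_c)^{1/2}+2\tau^2t\log n_c\le\{\gamma/4+o(1)\}\log n_c.$$
By Jensen's inequality, $(E_+\pi_-^2)^{1/2}\ge\exp(E_+\log\pi_-)\ge n_c^{-\gamma/2-o(1)}$. The other two terms of the bias are negligible in $L^2(F_+)$. So the risk is at least $n_c^{-\gamma-o(1)}$.

All three bounds are uniform in the bandwidths, which proves the lower bound in (i).

*Step 3: bias at a common discrete bandwidth.* Fix any $\gamma\in(0,\alpha]$ and $t>t_*=\gamma^2/(16s)$. Take $h=n_c^{-\gamma/4}$ and the common value $\rho_j=\rho$ that corresponds to $t$. By (4.1), $\rho\sim\tau^2(t/s)^{1/2}$. By symmetry, it suffices to bound the risk for $U\sim F_+$.

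Start the chain $x,X',X''$ at $x=(0,u)$. Its continuous increments are independent with density $K_h$. Its discrete part $U_0=u,U_1,U_2$ is independent of them, with transition law
$$\mathsf S(v,\cdot)=\sum_\theta\pi_\theta(v)\mathsf S_\theta(v,\cdot).$$
Here $\mathsf S_\theta(v,\cdot)$ is the product law with coordinate means
$$\frac{\theta\tau+\rho v_j}{1+\theta\tau\rho v_j}=\theta\tau+\frac{\rho(1-\tau^2)(v_j-\theta\tau\rho)}{1-\tau^2\rho^2}.\tag{A.12}$$
Since $\rho=o(\tau)$, inequality (A.11) applies to $F_+$ and, uniformly in $v$, to $\mathsf S_+(v,\cdot)$. We have $\pi_-(v)\le\exp\{-2\operatorname{artanh}(\tau\rho)\sum_jv_j\}$. So under each of these laws,
$$E\pi_-^l\le n_c^{-2l\sqrt{st}+o(1)},\qquad l=1,2.$$

Let $\ell(u)=\sum_{i=0}^2E\{\chi(U_i)|U_0=u\}$. Separating the transitions that use $\mathsf S_-$ gives
$$\ell(u)\le\chi(u)+2\pi_-(u)+n_c^{-2\sqrt{st}+o(1)}.$$
Since $4\sqrt{st}>\gamma$, we have $E_+\ell^2\le n_c^{-\gamma}$ for large $n$.

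Next, $|m(z,v)-g(z,1)|\le2\chi(v)$. Also $\mu_0=\mu_c=Em(X')$ and $\mu_I=pEm(X')+(1-p)Em(X'')$. Taylor's theorem and the symmetry of $K$ bound all three smoothing biases by $C\{h^2+\ell(u)\}$. Similarly, $\omega^3\le C\{h^3+\ell(u)\}$. Therefore, for $\mu=\mu_0,\mu_c,\mu_I$ and uniformly in $g$,
$$E_+\{\mu(0,U)-m(0,U)\}^2\le Cn_c^{-\gamma},\qquad E_+\omega^2\le Cn_c^{-\gamma/3}.\tag{A.13}$$

*Step 4: variance at these bandwidths.* The law of $U_2$ is bounded by the sum of the four product laws $\mathsf S_\theta\mathsf S_{\theta'}(u,\cdot)$. Applying (A.12) twice shows that their coordinate means are $\theta'\tau+O(\rho\tau)$. The density of each with respect to $F_{\theta'}$ therefore has second moment at most
$$\exp(Cd_u\rho^2\tau^2)=\exp\{O(\tau^2\log n_c)\}=O(1).$$
The law of $X^u$ dominates $F_{\theta'}/2$. Hence $\int(a_x^{(2)})^2dF\le Ch^{-d_c}$, uniformly in $u$.

Write $v=(n_ch^{d_c})^{-1}=n_c^{\gamma/\alpha-1-\gamma}\le n_c^{-\gamma}$. From (A.8)–(A.10),
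$$\bar v\le n_c^{t+o(1)}v,\qquad v_0\le n_c^{t-\kappa+o(1)}v,\qquad v_I\le C\{1+n_c^{t-2\kappa+o(1)}\}v,\qquad \epsilon\le n_c^{2t+o(1)}v.\tag{A.14}$$

*Step 5: conclusion.* For the upper bound in (i), take $\gamma=\gamma(\beta)$. Theorem 1(iii), (A.13), (A.14) and (4.2) give risk at most $n_c^{-\gamma+t-t_*+o(1)}$. Let $t\downarrow t_*$.

For the upper bound in (ii), take $\gamma=\alpha$ and $\kappa_0<t<\min(\alpha,\kappa)$. This is possible because $s>\alpha/16$. Then $\bar v$ is polynomially small and $v_0+v_I\le Cn_c^{-\alpha}$. Theorem 2 and (A.13) give the result.

For the lower bound in (ii), compare $g(z,\theta)=\pm ch^2\varphi(z/h)$ with $h=n_c^{-\alpha/4}$. Here $\varphi$ is a smooth function supported in $[-1,1]^{d_c}$ with $\varphi(0)=1$, and $c>0$ is small. The observed samples have divergence $O(n_ch^{4+d_c})=O(1)$, and the targets differ by $2ch^2$.

For (iii), take $\gamma=\min\{\alpha,\gamma(2\kappa)\}$. Since $s>3\alpha/8$, we can choose $t_*<t<\gamma/6$. By (A.13) and (A.14), both $\epsilon^2$ and $E_+D_I\le CE_+(\epsilon\omega^2)$ are $o(n_c^{-\gamma})$. Theorem 1(i) and (ii) then bound the risk of $\hat m_I$ by
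$$Cn_c^{-\gamma}+n_c^{t-2\kappa+o(1)}v.$$
If $\kappa>\kappa_0/2$, then $\gamma=\alpha$, and we may also require $t<2\kappa$. The bound becomes $O(n_c^{-\alpha})$, which matches the lower bound in (ii). If $\kappa\le\kappa_0/2$, then (4.2) turns the second term into $n_c^{-\gamma+t-t_*+o(1)}$. Letting $t\downarrow t_*$ completes the proof. $\square$
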